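# Global Convergence of the Infinite-Population Factorized Distribution Algorithm with Nested Factorizations

Claude

*Autonomous unpublished manuscript*

## Non-Technical Abstract

An Estimation of Distribution Algorithm repeatedly fits a probability model to the better members of a population and draws a new population from that model. The Factorized Distribution Algorithm (FDA) keeps this affordable by recording only how small groups of variables behave together. The discarded information might cause it to lose the best solutions. For an idealized, infinitely large population, we show that nearly optimal solutions never die out if the groups form a hierarchy and selection never prefers a worse solution to a better one. If the selection pressure is also sustained, the population approaches the optimum.

## Abstract

We study FDA with an infinite population and exact marginals on additively decomposable functions. Zhang proved global convergence under truncation selection for two continuous subfunctions with null level sets, assuming nondecreasing thresholds and selection ratios $\alpha(t)$ bounded away from 1.

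We prove global convergence from any positive initial density for any number of bounded measurable subfunctions, provided the factorization is *nested*: its cliques are the root-to-leaf paths of a rooted forest. The theorem covers every monotone selection scheme with sustained pressure, including tournament selection. For truncation, $\sum_t(1-\alpha(t))=\infty$ suffices. Any junction tree with $m$ cliques of size at most $k$ can be replaced by a nested factorization with cliques of size at most $k(1+\log_2m)$. For every non-nested junction tree factorization, some monotone scheme with sustained pressure fails on a Lipschitz function.

When all cliques share a single overlap, as in Zhang's setting, we also obtain a rate for truncation. It is geometric for Lipschitz functions, a uniform start and ratios bounded away from 1.

**Keywords:** Estimation of Distribution Algorithms, Factorized Distribution Algorithms, Monotone Selection, Convergence, Infinite Population.

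## 1 Introduction

Estimation of Distribution Algorithms (EDAs) generate each population from a model fitted to selected parents. For an additively decomposable function (ADF), FDA [2] assembles this model from low-dimensional marginals along a junction tree. The earlier results closest to this paper concern infinite populations and fall into two groups.

- **The model reproduces the parent distribution.** This happens for FDA under Boltzmann selection [2]. For EDAs with an unrestricted model, Zhang and Mühlenbein [4] proved global convergence under proportional, truncation and tournament selection, and Rastegar and Meybodi [6] bounded the number of generations.
- **The model discards dependencies created by selection.** Mühlenbein and Mahnig [3] studied separable functions. Convergence of FDA under proportional selection was proved in [4], and the stability of its fixed points under binary tournament selection was analyzed in [5]. Zhang [1] treated truncation selection with overlapping subfunctions.

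In related work, Akimoto and Ollivier [7] proved that quantiles improve under truncation for exponential families, which does not identify their limit. Štrupl et al. [8] proved global convergence of reward-weighted regression, whose weights are linear in the return. Finite-population theory is surveyed in [9].

The main theorem of [1] concerns two continuous subfunctions whose level sets are null for each value of the overlap. It shows that the truncation threshold tends to the maximum if the initial density is positive and continuous, the thresholds never decrease, and the selection ratios are at most some $\theta<1$. It gives no rate. We know of no stronger published theorem for FDA with overlaps under rank-based selection on a continuous domain.

This paper strengthens that theorem within the same infinite-population model. For a factorized initial density, such as the uniform one, we prove the following.

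1. With a nested factorization, FDA converges globally for bounded measurable ADFs under every monotone selection scheme satisfying the pressure condition (7) below (Theorem 5). Every ADF has a nested factorization at a logarithmic cost in clique size (Corollary 7).
2. For truncation with a nested factorization, $\sum_t(1-\alpha(t))=\infty$ is sufficient. It is also necessary when the optimal set is null (Theorem 6).
3. With a single overlap and truncation, FDA is as fast as an EDA with an unrestricted model, up to a factor in accuracy that depends only on the number of cliques. For two cliques the factor is 2 (Theorem 3).
4. Theorem 5 fails for every non-nested factorization (Theorem 8). Nevertheless, for continuous subfunctions and a positive continuous start, truncation succeeds on every junction tree if the ratios tend to zero fast enough (Theorem 9).

The main step is Lemma 4. It bounds the probability of nearly optimal points from below, uniformly over time and over all monotone selection schemes.

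## 2 Factorized Distribution Algorithm

The problem is

$$\max f(X)=\sum_{i=1}^m f_i(X_{C_i}),\qquad X=(x_1,\dots,x_n)\in D=[a,b]^n,\tag{1}$$

where $X_C=(x_j)_{j\in C}$ and the $f_i$ are bounded Borel functions. The sets $C_i$ are the maximal cliques of a chordal graph $H$ on $\{1,\dots,n\}$, which we call the *factorization*. Any ADF takes this form after adding edges to its interaction graph and merging subfunctions.

The cliques can be arranged in a *junction tree*, in which those containing any given variable form a subtree. Root this tree, and let $S_i$ be the intersection of $C_i$ with its parent, with $S_i=\emptyset$ at the root.

We call $H$ **nested** if there is a rooted forest on the variables such that two variables are adjacent in $H$ exactly when one is an ancestor of the other. These are the trivially perfect graphs. A graph is of this kind if and only if it has no induced path or cycle on four vertices [11, 12].

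We say that $H$ has a **single overlap** if all intersections $C_i\cap C_j$ with $i\ne j$ equal one set $S$, possibly empty. Such a graph is nested: put $S$ on a path and hang each $C_i\setminus S$ below it as a path. The problem in [1] is the case $m=2$.

### 2.1 The algorithm

**Step 0 Initialization.** Draw a population from a density $p(X,0)$ and set $t=0$.

**Step 1 Selection.** Choose parents according to their objective values.

**Step 2 Estimation.** Estimate the parents' marginals on every $C_i$ and $S_i$.

**Step 3 Sampling.** Draw the next population from the product (3) below.

**Step 4.** Increase $t$ by one and return to Step 1.

### 2.2 The model of infinite population

As in [1], the population and the parents are represented by densities $p(X,t)$ and $p^s(X,t)$. We write $P_t$ and $E_t$ for probability and expectation under $p(X,t)$. The mean and variance of $f$ are $\mu(t)$ and $\sigma^2(t)$.

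**Step 1 Selection.** For a nondecreasing function $w_t:\mathbb R\to[0,\infty)$,

$$p^s(X,t)=\frac{p(X,t)\,w_t(f(X))}{\alpha(t)},\qquad \alpha(t)=E_t\,w_t(f)>0.\tag{2}$$

We call this *monotone selection*. The function $w_t$ may depend in any way on the current and earlier populations.

**Step 2 Generating the new population.** With the convention $0/0=0$,

$$p(X,t+1)=\prod_{i=1}^m\frac{p^s(X_{C_i},t)}{p^s(X_{S_i},t)}.\tag{3}$$

This defines the unique distribution that is Markov with respect to $H$ and has the same clique marginals as the parents [10]. If $H$ is nested, listing the root-to-leaf paths in depth-first order gives a junction tree, and (3) becomes

$$p(X,t+1)=\prod_{v=1}^n p^s(x_v\mid X_{\mathrm{an}(v)},t),\tag{4}$$

where $\mathrm{an}(v)$ is the set of proper ancestors of $v$.

Unless stated otherwise, $p(X,0)$ is *factorized*, meaning that it equals the product (3) of its own marginals. Let $G^*$ be the essential supremum of $f$ under $P_0$. This is the global maximum when $f$ is continuous and $p(X,0)>0$. Fix $R>0$ with $R\ge\sup f-\inf f$. Statements about densities and conditional probabilities are understood up to null sets.

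For any subset $C$ of a clique,

$$p(X_C,t+1)=\frac{p(X_C,t)\,E_t[w_t(f)\mid X_C]}{\alpha(t)}.\tag{5}$$

A factorized density vanishes exactly where one of its clique marginals does. Hence $P_t$ is absolutely continuous with respect to $P_0$, and $f\le G^*$ almost surely at all times.

We say that FDA **converges globally** if $\mu(t)\to G^*$. Equivalently, $P_t(f\ge G^*-\varepsilon)\to1$ for every $\varepsilon>0$.

Since (3) preserves clique marginals, $\mu(t+1)$ is the mean of $f$ among the parents. This gives Price's covariance identity [13]: for every real $y$,

$$\alpha(t)\big(\mu(t+1)-\mu(t)\big)=E_t\big[(f-y)(w_t(f)-\alpha(t))\big].\tag{6}$$

The right side is the covariance of $f$ with a nondecreasing function of $f$, so $\mu(t)$ is nondecreasing. We call the selection **persistent** if there are numbers $c_t\ge0$ with

$$\mu(t+1)-\mu(t)\ge c_t\,\sigma^2(t),\qquad \sum_t c_t=\infty.\tag{7}$$

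The standard schemes admit the following values of $c_t$.

*Truncation.* Here $w_t$ is 0 below a threshold $\beta(t)$ and 1 above it. Any value $w_t(\beta(t))\in[0,1]$ is allowed, which covers random tie-breaking. With $y=\beta(t)$, the right side of (6) is at least $\alpha(t)(1-\alpha(t))E_t|f-\beta(t)|$. If $\alpha(t)<1$, then $\inf f\le\beta(t)\le\sup f$, so $\sigma^2(t)\le R\,E_t|f-\beta(t)|$. We may therefore take $c_t=(1-\alpha(t))/R$. Also, the parents satisfy $f\ge\beta(t)$, and $P_t(f\le\beta(t))\ge1-\alpha(t)$. Thus

$$\beta(t)\le\mu(t+1),\qquad (1-\alpha(t))(G^*-\beta(t))\le G^*-\mu(t).\tag{8}$$

*Tournaments of size at least two.* Here $w_t(u)$ is the probability that an entrant of value $u$ wins. If $f'$ is an independent copy of $f$, the gain in mean is at least $\frac12E_t|f-f'|\ge\sigma^2(t)/R$. We may take $c_t=1/R$.

*Proportional selection with $f>0$.* The gain is $\sigma^2(t)/\mu(t)$, so we may take $c_t=1/G^*$.

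## 3 Theoretical Analysis of the Convergence of FDA

We treat a single overlap, nested overlaps and general overlaps in turn. Throughout, put

$$Z_t=\prod_{\tau<t}\alpha(\tau),\qquad W_t(y)=\prod_{\tau<t}w_\tau(y).$$

The first lemma compares these products. It holds for every factorization and every monotone selection.

**Lemma 1** *Let $y\in\mathbb R$ and $\varepsilon,\gamma>0$.*

*(i) $Z_t\,(y-\mu(t))\le W_t(y)\,(y-\mu(0))$.*

*(ii) If $P_\tau(f\ge y+\varepsilon)\ge\gamma$ for all $\tau<t$, then $Z_t\ge e^{-R/(\gamma\varepsilon)}\,W_t(y)$.*

**Proof:** (i) Monotonicity gives $(y-f)w_\tau(f)\le(y-f)w_\tau(y)$ pointwise. Taking expectations,

$$\alpha(\tau)(y-\mu(\tau+1))\le w_\tau(y)(y-\mu(\tau)).$$

Multiply by $Z_\tau$ and use induction on $\tau$.

(ii) Put $\Delta_\tau=\mu(\tau+1)-\mu(\tau)\ge0$. We show that

$$w_\tau(y)\le\alpha(\tau)\exp\big(\Delta_\tau/(\gamma\varepsilon)\big).\tag{9}$$

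We may assume $w_\tau(y)>\alpha(\tau)$. Let $y_0=\inf\{u:w_\tau(u)>\alpha(\tau)\}\le y$. This number is finite, because $w_\tau(f)$ cannot exceed its mean everywhere.

The product $(f-y_0)(w_\tau(f)-\alpha(\tau))$ is nonnegative everywhere. It is at least $\varepsilon(w_\tau(y)-\alpha(\tau))$ where $f\ge y+\varepsilon$. Hence (6), applied at $y_0$, gives

$$\alpha(\tau)\Delta_\tau\ge\gamma\varepsilon\,(w_\tau(y)-\alpha(\tau)).$$

Since $1+u\le e^u$, this implies (9). Multiply (9) over $\tau<t$ and use $\sum_\tau\Delta_\tau\le R$. ∎

### 3.1 The case of a single overlap

The assumptions of this subsection are:

(A1.1) $H$ has a single overlap and $m\ge2$ cliques.

(A1.2) Selection is by truncation, with arbitrary thresholds.

Write $X=(X_0,Y_1,\dots,Y_m)$, where $X_0$ is the overlap and $X_{C_i}=(X_0,Y_i)$. Under every $P_t$, the $Y_i$ are independent given $X_0$. Put

$$K=\lfloor(m+1)^2/4\rfloor=\max_{1\le\ell\le m}\ell(m-\ell+1).$$

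We use Finner's form [14] of the Loomis–Whitney inequality. If $Y_1,\dots,Y_m$ are independent and each measurable function $v_i(Y_1,\dots,Y_m)\ge0$ does not depend on $Y_i$, then

$$E\prod_{i=1}^m v_i^{1/(m-1)}\le\prod_{i=1}^m(Ev_i)^{1/(m-1)}.\tag{10}$$

**Lemma 2** *Assume (A1.1) and (A1.2). For every $\varepsilon>0$ there is a set $A$ with $P_0(A)\ge P_0(f\ge G^*-\varepsilon)$ such that*

$$P_{t+1}(A)\ge P_t(A)/\alpha(t)\qquad\text{whenever }\beta(t)<G^*-K\varepsilon.$$

**Proof:** Let $G_i(X_0)$ be the essential supremum of $f_i$ under $p(Y_i\mid X_0,0)$. Define

$$r_0=G^*-\sum_{i=1}^mG_i(X_0),\qquad r_i=G_i(X_0)-f_i(X_0,Y_i)\quad(1\le i\le m).$$

By conditional independence, $\sum_iG_i(X_0)$ is the conditional essential supremum of $f$. Thus $r_0,\dots,r_m$ are almost surely nonnegative, and their sum is $G^*-f$. The set

$$A=\{r_0+r_i\le\varepsilon\text{ for }i=1,\dots,m\}$$

therefore contains $\{f\ge G^*-\varepsilon\}$ up to a $P_0$-null set.

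Suppose $\beta(t)<G^*-K\varepsilon$. Fix $X_0$ with $P_t(A\mid X_0)>0$ and work conditionally on it. Put

$$\delta=\varepsilon-r_0\ge0,\qquad A_i=\{Y_i:r_i\le\delta\},\qquad \rho=G^*-r_0-\beta(t).$$

Then $\rho>K\varepsilon-r_0\ge K\delta$. The selection weight is 1 if $\sum_{i\ge1}r_i<\rho$ and 0 if $\sum_{i\ge1}r_i>\rho$. Let

$$g=E_t[w_t(f)\mid X_0],\qquad g_i=E_t[w_t(f)\mid X_0,\,Y_i\in A_i].$$

The weight is 1 on $A$, since $m\delta\le K\delta<\rho$. In particular $g>0$.

Given $Y=(Y_1,\dots,Y_m)$, replace each component with $Y_j\in A_j$ by an independent draw from its law conditioned on $A_j$. Let $v(Y)$ be the expected weight of the resulting point. Define $v_i(Y)$ in the same way, except that the $i$th component is always replaced by such a draw.

The first operation preserves the law of $Y$, so $Ev=g$. Similarly $Ev_i=g_i$, and $v_i$ does not depend on $Y_i$. Moving a component from outside $A_i$ into $A_i$ increases $f$, so $v_i\ge v$.

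**Claim 1** *If $v(Y)>0$, then $v_i(Y)=1$ for some $i$.*

Let $N=\{j:Y_j\notin A_j\}$ and $\ell=|N|$. If $\ell=0$, every $v_i(Y)$ equals 1. Otherwise $v(Y)>0$ forces $\sum_{j\in N}r_j\le\rho$. Choose $i\in N$ with the largest $r_i$. Every point arising in the definition of $v_i(Y)$ satisfies

$$\sum_{j\ge1}r_j\le\rho\Big(1-\frac1\ell\Big)+(m-\ell+1)\delta<\rho,$$

because $\ell(m-\ell+1)\delta\le K\delta<\rho$. This proves the claim.

**Claim 2** $\prod_ig_i\ge g^{m-1}$.

Claim 1 and $v_i\ge v$ give $v^{m-1}\le\prod_iv_i$. Take $(m-1)$th roots and apply (10).

By (3) and Claim 2,

$$P_{t+1}(A\mid X_0)=P_t(A\mid X_0)\prod_{i=1}^m\frac{g_i}{g}\ge\frac{P_t(A\mid X_0)}{g}.$$

By (5), $p(X_0,t+1)=p(X_0,t)\,g/\alpha(t)$. Multiplying these relations and integrating over $X_0$ proves the lemma. ∎

**Theorem 3** *Assume (A1.1) and (A1.2). If $\prod_{\tau<t}\alpha(\tau)<P_0(f\ge G^*-\varepsilon)$ for some $\varepsilon>0$, then*

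$$\mu(t)\ge\max_{\tau<t}\beta(\tau)\ge G^*-K\varepsilon.$$

*In particular, if $\alpha(t)\le\theta<1$ for all $t$, $f$ is Lipschitz, and $p(X,0)$ is bounded below by a positive constant, then $G^*-\mu(t)$ and $G^*-\beta(t)$ are $O(\theta^{t/n})$.*

**Proof:** The first inequality follows from (8) and the monotonicity of $\mu$. If the second failed, Lemma 2 would give $P_t(A)\ge P_0(A)/Z_t>1$.

Under the additional assumptions, $P_0(f\ge G^*-\varepsilon)\ge c\,\varepsilon^n$ for some $c>0$ and all small $\varepsilon$. For large $t$, take $\varepsilon=(2\theta^t/c)^{1/n}$, and use (8) for the threshold. ∎

The first assertion is optimal apart from the factor $K$. If $f$ depends on just one clique and has null level sets, that clique's marginal undergoes plain repeated truncation, as in an EDA with an unrestricted model. Then $P_0(f\ge\max_{\tau<t}\beta(\tau))=Z_t$ exactly.

### 3.2 The case of nested overlaps

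The assumptions of this subsection are:

(A2.1) $H$ is nested.

(A2.2) Selection is monotone.

The proof of the next lemma follows the recursion of AND/OR search [15]: split a forest into independent parts, or condition on the root of a tree. Bounding a mixture from below by its good components, as in Claim 1, is a familiar device in sequential prediction [16]. Lemma 1 allows the two kinds of step to be combined.

**Lemma 4** *Assume (A2.1) and (A2.2), and fix $f$ and $p(X,0)$. For every $\varepsilon>0$ there is $\kappa>0$ such that*

$$P_t(f\ge G^*-\varepsilon)\ge\kappa$$

*for every $t$ and every choice of $w_0,\dots,w_{t-1}$ allowed in (2).*

**Proof:** We use induction on the number $n$ of variables, for all forests, objectives and initial densities at once. For $n=0$ the objective is a constant and $\kappa=1$ works.

**Case 1: the forest has at least two trees.** Split it into two nonempty forests with variables $X'$ and $X''$. Then $f=f'(X')+f''(X'')$, and $X'$ and $X''$ are independent under every $P_t$. Integrating (2) over $X''$ gives

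$$p^s(X',t)=\frac{p(X',t)\,w'_t(f'(X'))}{\alpha(t)},\qquad w'_t(u)=E_t\,w_t\big(u+f''(X'')\big).$$

The function $w'_t$ is nondecreasing. By (4), the densities $p(X',t)$ form a run of FDA for $f'$ on the first forest under monotone selection. The same holds for $X''$.

The essential suprema of $f'$ and $f''$ add up to $G^*$. Apply the induction hypothesis to both parts with accuracy $\varepsilon/2$, and multiply the two constants.

**Case 2: the forest is a single tree.** Write $X=(z,Y)$, where $z$ is the root variable. Deleting the root leaves a forest on $n-1$ variables. For each $z$, run FDA on this forest with objective $f(z,\cdot)$, initial density $p(Y\mid z,0)$, and the same functions $w_\tau$.

Let $\alpha_z(\tau)$ be the normalizing constants of this run and put $Z_t(z)=\prod_{\tau<t}\alpha_z(\tau)$. If a constant vanishes, stop the run and set $Z_t(z)=0$ from then on. Induction on $t$, using (2) and (4), shows that

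$$Z_t\,p(z,t)=p(z,0)\,Z_t(z),\tag{11}$$

and that $p(Y\mid z,t)$ is the $t$th density of this run whenever $Z_t(z)>0$.

Let $G(z)$ be the essential supremum of $f(z,\cdot)$ under $p(Y\mid z,0)$. Let $\kappa_z>0$ be a constant supplied by the induction hypothesis for the run at $z$ and accuracy $\varepsilon$. The set $\{z:G(z)>G^*-\varepsilon\}$ has positive $P_0$-probability, and it is the union of the sets

$$B_j=\{z:G(z)>G^*-\varepsilon,\ \kappa_z\ge1/j\},\qquad j=1,2,\dots$$

Some $B_j$ therefore has outer probability $\pi>0$. Using outer probability avoids any need for $\kappa_z$ to be measurable. Fix this $j$ and put

$$\gamma=1/j,\qquad y=G^*-3\varepsilon,\qquad c=\pi\gamma\,e^{-R/(\gamma\varepsilon)}.$$

None of these numbers depends on $t$ or on the weights.

**Claim 1** $Z_t\,P_t(f\ge G^*-2\varepsilon)\ge c\,W_t(y)$.

We may assume $W_t(y)>0$. Let $z\in B_j$. As long as its run has not stopped, the induction hypothesis gives

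$$P_\tau(f\ge y+\varepsilon\mid z)\ge\gamma.$$

For $\tau<t$ this implies $\alpha_z(\tau)\ge\gamma w_\tau(y)>0$, so the run reaches time $t$. Lemma 1(ii), applied to this run, now yields

$$Z_t(z)\,P_t(f\ge y+\varepsilon\mid z)\ge\gamma\,e^{-R/(\gamma\varepsilon)}\,W_t(y).$$

The set of $z$ satisfying this inequality is measurable and contains $B_j$. Its $P_0$-probability is therefore at least $\pi$. Integrating against $p(z,0)$ and using (11) proves the claim.

**Claim 2** *If $W_t(y)<(\varepsilon/R)Z_t$, then $P_t(f\ge G^*-8\varepsilon)\ge1/2$.*

Since $y-\mu(0)\le R$, Lemma 1(i) gives $y-\mu(t)\le\varepsilon$. The nonnegative variable $G^*-f$ thus has mean at most $4\varepsilon$. Markov's inequality proves the claim.

If the hypothesis of Claim 2 fails, Claim 1 gives $P_t(f\ge G^*-2\varepsilon)\ge c\varepsilon/R$. In either event,

$$P_t(f\ge G^*-8\varepsilon)\ge\min\{1/2,\ c\varepsilon/R\}.$$

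As $\varepsilon$ was arbitrary, the induction is complete. ∎

**Theorem 5** *With a nested factorization and persistent monotone selection, infinite-population FDA converges globally for every function of the form (1).*

**Proof:** Otherwise, since $\mu(t)$ is nondecreasing, there is $\varepsilon>0$ with $\mu(t)\le G^*-2\varepsilon$ for all $t$. Lemma 4 then gives $\sigma^2(t)\ge\kappa\varepsilon^2$ for all $t$. Summing (7) yields

$$R\ge\kappa\varepsilon^2\sum_tc_t=\infty,$$

a contradiction. ∎

**Theorem 6** *Consider infinite-population FDA with a nested factorization and truncation selection.*

*(a) If $\sum_t(1-\alpha(t))=\infty$, FDA converges globally. If $\alpha(t)\le\theta<1$ for all $t$, then also $\beta(t)\to G^*$.*

*(b) If $\sum_t(1-\alpha(t))<\infty$ and $P_0(f=G^*)=0$, FDA does not converge globally.*

**Proof:** Part (a) follows from Theorem 5 with $c_t=(1-\alpha(t))/R$, together with (8).

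For (b), we have $Z=\prod_t\alpha(t)>0$. Put $L_t(C)=p(X_C,t)/p(X_C,0)$. Since $w_t\le1$, (5) gives $L_t(C)\le1/Z$ for every subset $C$ of a clique. Also $P_t\big(L_t(C)<\frac1{4n}\big)\le\frac1{4n}$. Outside an event of $P_t$-probability at most $1/4$, it follows that

$$\frac{p(X,t)}{p(X,0)}=\prod_{v=1}^n\frac{L_t(\mathrm{an}(v)\cup\{v\})}{L_t(\mathrm{an}(v))}\le\Big(\frac{4n}{Z}\Big)^n.$$

Choose $\varepsilon>0$ with $(4n/Z)^nP_0(f\ge G^*-\varepsilon)\le1/4$. Then $P_t(f\ge G^*-\varepsilon)\le1/2$, and so $\mu(t)\le G^*-\varepsilon/2$ for all $t$. ∎

Theorems 5 and 6(a) also hold for a positive initial density that is not factorized. Monotone selection preserves the essential supremum of $f$. The density $p(X,1)$ is factorized and is positive at almost every point where $p^s(X,0)>0$. So $f$ has essential supremum $G^*$ under $P_1$, and the analysis can start at time 1.

Hence Theorem 6(a) contains Theorems 2 and 3 of [1], without their continuity, level-set and threshold assumptions.

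To apply these results to an arbitrary ADF, we change its factorization. The two constructions below are standard separator arguments; see [17] for the first.

**Corollary 7** *Suppose $f$ has a factorization with $m$ cliques of size at most $k$.*

*(a) It has a nested factorization with cliques of size at most $k(1+\log_2m)$. With this factorization and a positive initial density, infinite-population FDA converges globally under every persistent monotone selection.*

*(b) It has a single-overlap factorization with cliques of size at most $2k\sqrt m$. With this factorization, a uniform start, Lipschitz $f$ and truncation ratios at most $\theta<1$, we have $G^*-\mu(t)=O(\theta^{t/n})$.*

**Proof:** (a) Choose a node of the junction tree whose removal leaves components with at most $m/2$ nodes each. Put its variables on a path and delete them from all other nodes. Different components now share no variables. Construct their forests recursively and hang them below the path.

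Each original clique lies on a root-to-leaf path. There are at most $1+\log_2m$ levels of recursion, each adding at most $k$ variables to such a path. Apply Theorem 5.

(b) Repeatedly choose a lowest node whose subtree has more than $\sqrt m$ nodes, mark it, and cut off its subtree. At most $\sqrt m$ nodes are marked. Deleting them from the original tree leaves components with at most $\sqrt m$ nodes each.

Let $X_0$ consist of the variables of the marked nodes, and let the $Y_i$ be the nonempty sets of remaining variables of the components. Apply Theorem 3. If only one clique results, FDA is plain repeated truncation and the same bound holds with $K=1$. ∎

For example, for a chain $\sum_if_i(x_i,x_{i+1})$, marginals of dimension $O(\log n)$ guarantee global convergence under tournament selection or truncation with a fixed ratio below 1.

### 3.3 The case of general overlaps

Together with Theorem 5, the next result shows that a factorization guarantees global convergence under all persistent monotone selection schemes exactly when it is nested.

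**Theorem 8** *If $H$ is not nested, there are a Lipschitz function of the form (1) and a persistent monotone selection scheme for which infinite-population FDA, started from the uniform density, does not converge globally.*

**Proof:** Rescale so that $D=[0,1]^n$. As $H$ is chordal and not nested, it has an induced path on four vertices, say $1,2,3,4$. We choose $f$ to depend on these variables only.

The product of the four-variable run with the uniform density on the other variables is Markov with respect to $H$ and has the required clique marginals at each step. By the uniqueness stated after (3), it suffices to treat the path itself.

Let $\eta=1/32$. Define functions on $[0,1]$ by the following values and linear interpolation between them:

- $\chi(0)=1$, and $\chi=0$ on $[\eta,1]$;
- $\varphi=1$ on $[0,\eta]$, and $\varphi=0$ on $[2\eta,1]$;
- $\psi(0)=0$, $\psi=2$ on $[\eta,2\eta]$, and $\psi=0$ on $[3\eta,1]$.

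Writing $\varphi_j=\varphi(x_j)$ and $\psi_j=\psi(x_j)$, set

$$f=\varphi_2\,(5\chi(x_1)-6)+(3\varphi_2\varphi_3-\psi_2-\psi_3)+\varphi_3\,(5\chi(x_4)-6).$$

Then

$$f\le3\varphi_2\varphi_3-\varphi_2-\varphi_3-\psi_2-\psi_3\le\varphi_2\varphi_3-\psi_2-\psi_3,\tag{12}$$

so $G^*=f(0,0,0,0)=1$. With $I=[0,\eta/2]$ and $J=[3\eta,1]$, we have:

(F1) $f=0$ if $(x_2,x_3)\in J^2$, and $f<0$ if $(x_2,x_3)\notin I^2\cup J^2$.

(F2) $-7\le f\le-1$ if $(x_2,x_3)\in(I\times J)\cup(J\times I)$.

(F3) $f\le-9$ if $(x_2,x_3)\in I^2$ and $x_1,x_4\ge\eta$.

To check the second part of (F1), suppose $f\ge0$. If $\varphi_2\varphi_3=0$, then (12) forces $\varphi_2=\varphi_3=\psi_2=\psi_3=0$, so $x_2,x_3\in J$. Otherwise $x_2,x_3<2\eta$ and $\psi_2+\psi_3\le1$, so $x_2,x_3\in I$. The other assertions follow by substitution.

Let $T_t$ be a truncation weight with $E_tT_t(f)=1/2$, and select with

$$w_t(u)=\mathbf 1\{u\ge-8\}+T_t(u).$$

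Here $\alpha(t)\le3/2$. The first term has nonnegative covariance with $f$, and the second has covariance at least $\sigma^2(t)/(4R)$. Thus (7) holds with $c_t=1/(6R)$.

Put $M_t(\cdot)=Z_t\,p(\cdot,t)$, using the same symbol for marginals, and let

$$Q_t(x_2)=\int_0^\eta M_t(x_1,x_2)\,dx_1.$$

The run is symmetric under reversal of the path. We prove two claims together by induction on $t$.

**Claim 1** *$M_t(x_2,x_3)$ is at least 1 on $J^2$, at most 1 outside $J^2$, equal to 1 on $(I\times J)\cup(J\times I)$, and at most $2^{-t}$ on $I^2$.*

**Claim 2** *$Q_t(x_2)\le\eta(2-2^{-t})$ for $x_2\in I$.*

Both hold at $t=0$. Suppose they hold at time $t$. Claim 1 gives $P_t(f\ge0)\ge|J|^2>1/2$, so the threshold of $T_t$ is nonnegative. Consequently $w_t$ is 0 below $-8$, equals 1 on $[-8,0)$, and lies in $[1,2]$ on $[0,\infty)$. By (5), (F1) and (F2), Claim 1 holds at time $t+1$ outside $I^2$.

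For $x_2\in I$, Claim 1 gives $M_t(x_2)\ge|J|\ge1/2$. The Markov property and Claim 2 then give

$$P_t(x_1<\eta\mid x_2,x_3)=Q_t(x_2)/M_t(x_2)\le4\eta.$$

The same bound holds for $x_4$ when $x_3\in I$. By (F3),

$$E_t[w_t(f)\mid x_2,x_3]\le2\cdot8\eta=1/2\quad\text{on }I^2,$$

which completes Claim 1 at time $t+1$.

For $x_2\in I$, (F1) shows that the weight can exceed 1 only if $x_3\in I$, and then by at most 1. Therefore

$$Q_{t+1}(x_2)\le Q_t(x_2)+\int_IM_t(x_2,x_3)\,dx_3\le\eta(2-2^{-t})+\frac\eta2\,2^{-t}.$$

This is Claim 2 at time $t+1$.

Finally, Claim 1 gives $Z_t\ge|J|^2>1/2$, and so $P_t(f>0)\le2|I|^2\,2^{-t}$. Hence $\lim_t\mu(t)\le0<G^*$. ∎

On an arbitrary junction tree, increasingly strong truncation still guarantees convergence.

**Theorem 9** *Let the $f_i$ be continuous, and let $p(X,0)$ be factorized, positive and continuous. Suppose every clique is within distance $d$ of the root of the junction tree. Infinite-population FDA with truncation selection converges globally if*

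$$\limsup_{t\to\infty}\ t^{-d}\sum_{\tau<t}\log\frac1{\alpha(\tau)}=\infty.$$

*In particular, for $d=1$ it suffices that $\alpha(t)\to0$.*

**Proof:** For a clique $C=C_i$, put $S=S_i$ and let $F$ be the sum of the subfunctions in its subtree. Let $V(X_C)$ and $U(X_S)$ be the maxima of $F$ with $X_C$ and $X_S$ fixed, respectively. We show by induction on the height $h$ of the subtree that for every $\varepsilon>0$ there is $B>0$, independent of $t$ and $X_S$, with

$$P_t(F\ge U-\varepsilon\mid X_S)\ge e^{-B(t+1)^h}.\tag{13}$$

Given $X_C$, the subtrees of its children are independent, and the law of each depends only on its separator. Divide $\varepsilon$ among the children. The induction hypothesis gives

$$P_t(F\ge V-\varepsilon\mid X_C)\ge q_t,$$

where $q_t=e^{-B(t+1)^{h-1}}$ for a suitable $B$ if $h\ge1$, and $q_t=1$ if $h=0$.

Given $X_S$, the variable $f-F$ is independent of the variables in the subtree. Hence

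$$E_t[w_t(f)\mid X_C]=E_t[\tilde w_t(F)\mid X_C]$$

for a nondecreasing function $\tilde w_t$ depending on $X_S$. This expectation lies between $q_t\tilde w_t(V-\varepsilon)$ and $\tilde w_t(V)$. With $\tilde W_t=\prod_{\tau<t}\tilde w_\tau$, iteration of (5) gives

$$e^{-Bt^h}\,\tilde W_t(V-\varepsilon)\le\frac{Z_t\,p(X_C,t)}{p(X_C,0)}\le\tilde W_t(V)\tag{14}$$

wherever $p(X_S,t)>0$.

By uniform continuity of $V$ and positivity of $p(X,0)$, we have $P_0(V\ge U-\varepsilon\mid X_S)\ge c$ for some $c\in(0,1]$ independent of $X_S$. Compare both bounds in (14) with $\tilde W_t(U-2\varepsilon)$ to obtain

$$P_t(V\ge U-\varepsilon\mid X_S)\ge c\,e^{-Bt^h}\,P_t(V<U-2\varepsilon\mid X_S).$$

It follows that $P_t(V\ge U-2\varepsilon\mid X_S)\ge\frac c2e^{-Bt^h}$. Multiplying by $q_t$ proves (13) with $3\varepsilon$ in place of $\varepsilon$ and a larger $B$. This completes the induction.

At the root, $U=G^*$ and $\tilde w_t=w_t$. Integrating the lower bound in (14) against $p(X_C,0)$ gives

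$$Z_t\ge c\,e^{-Bt^d}\,W_t(G^*-2\varepsilon)\qquad(t\ge1).$$

The hypothesis therefore forces $W_t(G^*-2\varepsilon)<1$ for some $t$. Thus some threshold is at least $G^*-2\varepsilon$, and (8) gives $\lim_t\mu(t)\ge G^*-2\varepsilon$. Let $\varepsilon\to0$. ∎

## 4 Conclusion

In the infinite-population model, nested factorizations are exactly the junction tree factorizations for which FDA converges globally on all bounded measurable ADFs under all persistent monotone selection schemes. They can be obtained from any junction tree at a logarithmic cost in clique size. With a single overlap, truncation from a uniform start with ratios bounded away from 1 converges geometrically on Lipschitz functions.

The results have three limits. The constant in Lemma 4 may deteriorate very quickly with the depth of the forest, and we prove no useful rate for general nested factorizations. The example in Theorem 8 mixes two truncation rules, so it does not show that nestedness is necessary under pure truncation. Finally, all marginals are exact, so the sampling errors of finite populations are outside this analysis.
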